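\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[4]
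\numberwithin{equation}{section}

\title{Privacy of large-dimensional sample eigenvalues without added noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private test for a large covariance matrix can be built by adding noise to the sample eigenvalues and withholding the eigenvectors. We ask how much protection the second step gives on its own. A curator publishes the exact sample eigenvalues of $n$ records from a spherical Gaussian population in dimension $d$. An adversary knows all but $m$ of the records and must decide which of two candidate records was used. We prove that, for every $d$, the expected advantage of any adversary is at most $4\sqrt n/(m-3)$. When $d/n\to y\in(0,\infty)\setminus\{1\}$, the threshold $\sqrt n$ is sharp, and we determine the whole transition. If $m/\sqrt n\to c$, the adversary's task is asymptotically as hard as distinguishing $\cN(0,1)$ from $\cN(\pi/(\sqrt3\,c),1)$, whatever the value of $y$. In comparison, the sample mean is protected only when $m\gg d$.
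\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many tests for a covariance matrix use the data only through the sample eigenvalues. Examples are the corrected likelihood ratio test \citep{bai2009} and the largest root test \citep{johnstone2001}. When the records are sensitive, one would like to publish these eigenvalues without exposing any individual. The usual criterion is \emph{differential privacy} (DP) \citep{dwork2006}, which is achieved by randomization.

\citet{sang2025} follow this route to test $H_0:\mathbf\Sigma=\I_d$ when $d/n\to y\in(0,\infty)$. They add Laplacian noise of constant order to each eigenvalue. Their guarantee holds with high probability when the two records that distinguish neighboring datasets are independent draws from the population. The noise is costly, since it dominates the sampling fluctuation of their statistics. They also remark that keeping the eigenvectors secret is itself a protection, but do not quantify it. This suggests a question:
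\begin{center}
\emph{How private are the sample eigenvalues if no noise is added at all?}
\end{center}

An adversary who knows every other record can recompute a noiseless release, so the answer depends on the adversary's knowledge. Let $\x_1,\dots,\x_n$ be independent $\cN(\mathbf 0,\sigma^2\I_d)$ records. The adversary knows $n-m$ of them and two independent candidates for one further record. The other $m-1$ records are hidden.

Two simple releases give a scale for comparison. The sample covariance matrix identifies the true candidate with certainty whenever $m<d$: after the known records are subtracted, its range contains the true candidate and not the other one. The sample mean presents the adversary with two Gaussian laws about $\sqrt{2d/m}$ standard deviations apart, so it is protected only when $m\gg d$. This never happens when $d\asymp n$.

Like the mean, the spectrum consists of order $n$ exact numbers, each of which depends on every record. Nevertheless, we show that it is protected as soon as $m\gg\sqrt n$. For $m\asymp\sqrt n$ and $y\ne1$, its privacy is asymptotically that of two Gaussian laws separated by
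\begin{equation}\label{eq:intro}
\mu=\frac{\pi}{\sqrt3}\cdot\frac{\sqrt n}{m}
\end{equation}
standard deviations. Thus an adversary who knows all but $n^{0.51}$ of the records has vanishing advantage, while one who knows all but $n^{0.49}$ succeeds with probability tending to one.

\subsection{Related work and discussion}

Private release or estimation of covariance eigenvalues has been studied for bounded records \citep{amin2019,dong2022cov}, for spiked models \citep{cai2024}, and through monotonicity \citep{brown2026}. All these methods randomize the output. The closest result in form is that of \citet{yun2025}, who find the exact limiting privacy of the exponential mechanism for principal components, in the Gaussian framework of \citet{dong2022gdp}. Their result concerns randomized eigenvectors of a fixed dataset with $n\asymp d^{3/2}$.

Privacy that comes from the adversary's uncertainty was formalized by \citet{bhaskar2011} and \citet{bassily2013}. Our adversary is passive and has partial knowledge, in the terminology of \citet{desfontaines2019}. The main examples in that literature are sums and counts. The threshold $m\asymp d$ for means is familiar from membership inference \citep{sankararaman2009,dwork2015}. We know of no earlier privacy guarantee for the exact spectrum when $d\asymp n$, even against an adversary who knows no records.

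In random matrix theory, the spectra of nested matrices are known to fluctuate like a Gaussian free field \citep{borodin2014,dumitriu2018}. \citet{cipolloni2020} study differences of linear spectral statistics between a sample covariance matrix and its minor. \citet{bao2025} show that the top eigenvalues of a Wigner matrix and of its minor decorrelate once more than $n^{2/3}$ rows are removed. Such results describe selected statistics. A privacy guarantee must control every measurable function of the spectrum, including its microscopic structure.

Our proofs borrow several tools. Zonal polynomials and the associated Laguerre expansions are classical \citep{muirhead1982}. Choosing a step at which a posterior martingale barely moves is the idea behind the pinning lemma \citep{montanari2008}. We follow resolvents along characteristics, as in \citet{huang2019}. Our Gaussian approximation uses Stein kernels \citep{ledoux2015} and infinitesimal rotations \citep{chatterjee2008}. These tools are tied together by one object, the posterior covariance of the target record. It is a martingale, it commutes with the covariance matrix of the known records, and its next value is a Stein kernel for the current posterior.

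\subsection{Organization}

Section~\ref{sec:2} introduces the privacy criterion and the facts we need about random matrices. Section~\ref{sec:3} states the privacy guarantee and the power of the best adversary. Section~\ref{sec:4} evaluates the limit numerically, and Section~\ref{sec:5} discusses limitations. Appendices~\ref{app:A} and~\ref{app:B} contain the proofs and the technical lemmas.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Notation}

The letter $C$ denotes a constant that does not depend on $n$ and may change between occurrences. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm{TV}$ for total variation distance, $\cI$ for mutual information, and $\gamma$ for the law $\cN(\mathbf 0,\I_d)$. The dataset $\X\in\RR^{n\times d}$ has rows $\x_1^\top,\dots,\x_n^\top$, and $\Lambda=\Lambda(\X)$ is the ordered vector of eigenvalues of $n^{-1}\X^\top\X$. Throughout, $k=n-m$ and $y_n=d/n$. We set
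\[
\W_j=\sum_{i\le j}\x_i\x_i^\top,\quad \bG_j(z)=(\W_j-z\I_d)^{-1},\quad
\cF_j=\sigma(\x_1,\dots,\x_j),\quad \cG_j=\sigma(\x_1,\dots,\x_j,\Lambda).
\]

\subsection{Review on privacy under partial knowledge}

\begin{definition}[Privacy profile]\label{def:profile}
Let $\tilde\X$ be obtained from $\X$ by replacing $\x_{k+1}$ with an independent copy $\tilde\x_{k+1}$. Let $P$ and $\tilde P$ be the conditional laws of $\Lambda(\X)$ and $\Lambda(\tilde\X)$ given $\x_1,\dots,\x_{k+1},\tilde\x_{k+1}$. For $\varepsilon\ge0$, define
\[
\delta_{n,m}(\varepsilon)=\sup_S\{P(S)-e^\varepsilon\tilde P(S)\}.
\]
\end{definition}

Thus $\delta_{n,m}(\varepsilon)$ is the smallest $\delta$ for which the $(\varepsilon,\delta)$-DP inequality holds, with the hidden records as the only source of randomness. It is a function of the records that the adversary sees. Exchanging $P$ and $\tilde P$ does not change its distribution. The value $\delta_{n,m}(0)=\mathrm{TV}(P,\tilde P)$ is the adversary's largest \emph{advantage}, that is, power minus size.

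For the pair $\cN(\mu,1)$ and $\cN(0,1)$, the corresponding profile is \citep{dong2022gdp}
\begin{equation}\label{eq:gdp}
\delta^{\rm G}_\mu(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big),
\end{equation}
where $\Phi$ is the standard normal distribution function. We put $\delta^{\rm G}_0\equiv0$ and $\delta^{\rm G}_\infty\equiv1$.

\subsection{Preliminaries in random matrix theory}

The Marchenko--Pastur law $F_y$ has density $f_y(t)=\sqrt{(\lambda_+-t)(t-\lambda_-)}/(2\pi yt)$ between $\lambda_\pm=(1\pm\sqrt y)^2$, and an atom at zero if $y>1$. The function
\[
b_y(z)=\Big\{1+y\int\frac{\mathrm dF_y(x)}{x-z}\Big\}^{-1},\qquad \im z>0,
\]
solves $b^2-(z+1-y)b+z=0$. It extends, smoothly in $(y,z)$, to $z=t\in(\lambda_-,\lambda_+)$, where
\begin{equation}\label{eq:b}
b+\bar b=t+1-y,\qquad b\bar b=t,\qquad \beta:=-\im b=\tfrac12\sqrt{(\lambda_+-t)(t-\lambda_-)}.
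\end{equation}

For a partition $\kappa=(\kappa_1\ge\kappa_2\ge\cdots)$ with sum $|\kappa|$ and $\ell(\kappa)$ parts, write
\[
(s)_\kappa=\prod_{a=1}^{\ell(\kappa)}\prod_{l=0}^{\kappa_a-1}\Big(s-\frac{a-1}2+l\Big).
\]
The zonal polynomial $C_\kappa(\mathbf A)$ is a symmetric homogeneous polynomial of degree $|\kappa|$ in the nonzero eigenvalues of $\mathbf A$. On positive semidefinite matrices of rank $r$, those with $\ell(\kappa)>r$ vanish and the others are linearly independent.

\begin{lemma}[Zonal expansion; Theorems 7.2.5 and 7.4.1 in \citet{muirhead1982}]\label{lem:zonal}
Let $\mathbf U$ and $\mathbf V$ be independent Haar orthogonal matrices of sizes $n$ and $d$. For fixed $\X,\Y\in\RR^{n\times d}$,
\[
\EE\exp\{\Tr(\mathbf U\X\mathbf V\Y^\top)\}
=\sum_{\ell(\kappa)\le n\wedge d}\frac{C_\kappa(\X^\top\X)\,C_\kappa(\Y^\top\Y)}{4^{|\kappa|}\,|\kappa|!\,(n/2)_\kappa\,C_\kappa(\I_d)}.
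\]
\end{lemma}

\section{Privacy of the unperturbed spectrum}\label{sec:3}

We use two assumptions. The second is needed only for the limit theorems.

\begin{assumption}[Spherical Gaussian data]\label{as:1}
The records are independent $\cN(\mathbf 0,\sigma^2\I_d)$ vectors, for some $\sigma>0$.
\end{assumption}

\begin{assumption}[High dimensions]\label{as:2}
As $n\to\infty$, $y_n\to y\in(0,\infty)\setminus\{1\}$.
\end{assumption}

The law of the privacy profile does not depend on $\sigma$, so we take $\sigma=1$.

\subsection{Information analysis and privacy guarantee}

We first measure what the spectrum reveals about a whole block of records.

\begin{theorem}\label{thm:info}
Under Assumption~\ref{as:1}, let $d\ge1$, $k\ge1$ and $m\ge3$. The joint law of $(\x_1,\dots,\x_k)$ and $\Lambda$ has a density with respect to the product of its marginals, with squared $L^2$ norm
\[
Z=\sum_{\ell(\kappa)\le k\wedge d}\frac{(k/2)_\kappa}{(n/2)_\kappa}.
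\]
Furthermore,
\[
\cI(\x_1,\dots,\x_k;\Lambda)\le\log Z\le\frac{\pi^2}6\cdot\frac k{m-2}.
\]
\end{theorem}

For example, the exact spectrum carries a bounded amount of information about half of the dataset, uniformly in $d$ and in $n\ge6$. Distributing the information among individual records gives the privacy guarantee.

\begin{theorem}[Privacy guarantee]\label{thm:privacy}
Under Assumption~\ref{as:1}, for all $d\ge1$, $4\le m\le n$ and $\varepsilon>0$,
\[
\EE\,\delta_{n,m}(0)\le\frac{4\sqrt n}{m-3},\qquad
\EE\,\delta_{n,m}(\varepsilon)\le\frac{14\,n}{(1-e^{-\varepsilon})(m-3)^2}.
\]
\end{theorem}

\begin{remark}
Markov's inequality turns these bounds into statements that hold with high probability. They include the regime $d/n\to\infty$. By post-processing, when $m\gg\sqrt n$ they cover all spectral tests simultaneously, with no change to their critical values or power. For the alternatives $\mathbf\Sigma=(1+a)\I_d$ simulated by \citet{sang2025}, the statistic $\Tr\W_n\sim(1+a)\chi^2_{nd}$ detects $|a|\gg1/n$ when $d\asymp n$, whereas their rate is $1/\sqrt n$. The two guarantees differ, however. Theirs allows the adversary to know every other record, and it covers non-spherical populations.
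\end{remark}

\subsection{Power study}

We now determine the power of the best adversary. For $j<n$, define
\[
\D_j=\EE(\x_n\x_n^\top\mid\cG_j)-\I_d .
\]
By exchangeability, $\x_n$ can be replaced here by any $\x_i$ with $i>j$. The next result says that $\D_k$ contains asymptotically everything that the spectrum reveals about the target, and gives its size.

\begin{theorem}[Asymptotic posterior]\label{thm:posterior}
Under Assumptions~\ref{as:1}--\ref{as:2}, suppose that $m/\sqrt n\to c\in(0,\infty)$. Then $\|\D_k\|\to0$ in probability,
\begin{equation}\label{eq:norm}
\EE\,\Big|\,\|\D_k\|_F^2-\frac{\pi^2}{3c^2}\Big|\to0,
\end{equation}
and the conditional law $\nu$ of $\x_{k+1}$ given $\cG_k$ satisfies
\begin{equation}\label{eq:tv}
\EE\,\mathrm{TV}\{\nu,\cN(\mathbf 0,\I_d+\D_k)\}\to0.
\end{equation}
\end{theorem}

\begin{theorem}[Asymptotic privacy profile]\label{thm:limit}
Under Assumptions~\ref{as:1}--\ref{as:2}, suppose that $m/\sqrt n\to c\in[0,\infty]$. For every $\varepsilon\ge0$,
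\[
\delta_{n,m}(\varepsilon)\to\delta^{\rm G}_\mu(\varepsilon)\quad\text{in probability},\qquad \mu=\frac{\pi}{\sqrt3\,c}.
\]
In particular, the best advantage tends to zero if $m\gg\sqrt n$, and to one if $m\ll\sqrt n$.
\end{theorem}

\begin{remark}
The following heuristic explains the constant; it is not used in the proofs. In the Gaussian free field picture, the $r$th Chebyshev statistics of $\W_k$ and $\W_n$ have squared correlation $(k/n)^r$. Only about $n/m$ of them therefore remember the known records. If they were independent Gaussian pairs, their total information would be
\[
-\frac12\sum_{r\ge1}\log\{1-(k/n)^r\}\approx\frac{\pi^2n}{12m}.
\]
One more record would then contribute $\pi^2n/(12m^2)=\mu^2/4$. Theorem~\ref{thm:limit} shows that the individual eigenvalues, their gaps and the spectral edges give the adversary no further power.
\end{remark}

\section{Numerical illustration}\label{sec:4}

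Table~\ref{tab} evaluates the limit in Theorem~\ref{thm:limit}. The entries are computed from \eqref{eq:gdp} and are not simulation results.

\begin{table}[h]
\centering
\caption{Limiting privacy of the exact spectrum when $m\sim c\sqrt n$}\label{tab}
\begin{tabular}{lcccc}
\hline
 & $c=0.5$ & $c=1$ & $c=2$ & $c=5$\\ \hline
$\mu$ & 3.63 & 1.81 & 0.91 & 0.36\\
Best advantage $\delta^{\rm G}_\mu(0)$ & 0.93 & 0.64 & 0.35 & 0.14\\
$\delta^{\rm G}_\mu(1)$ & 0.89 & 0.44 & 0.095 & 0.0005\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:5}

For spherical Gaussian data in the proportional regime with $y\ne1$, withholding the eigenvectors protects a record exactly when many more than $\sqrt n$ records are hidden. The transition is Gaussian, with the parameter \eqref{eq:intro}.

The results have three limitations. First, they do not give worst-case DP, which no nonconstant deterministic release can satisfy. A record of very large norm, for instance, is exposed by the largest eigenvalue. Second, the proofs use rotation invariance. We do not know whether $\sqrt n$ remains the threshold for general $\mathbf\Sigma$, for non-Gaussian data, or when the adversary chooses the known records. Third, Theorems~\ref{thm:posterior} and~\ref{thm:limit} exclude $y=1$, because we use rigidity at both edges of the spectrum. Theorems~\ref{thm:info} and~\ref{thm:privacy} have no such restriction.

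\begin{thebibliography}{99}\small
\bibitem[Amin et al.(2019)]{amin2019} Amin, K., Dick, T., Kulesza, A., Mu\~noz Medina, A., and Vassilvitskii, S. (2019). Differentially private covariance estimation. \emph{NeurIPS}.
\bibitem[Bai et al.(2009)]{bai2009} Bai, Z., Jiang, D., Yao, J., and Zheng, S. (2009). Corrections to LRT on large-dimensional covariance matrix by RMT. \emph{Ann. Statist.}, 37.
\bibitem[Bao et al.(2025)]{bao2025} Bao, Z., Cipolloni, G., Erd\H{o}s, L., Henheik, J., and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.
\bibitem[Bassily et al.(2013)]{bassily2013} Bassily, R., Groce, A., Katz, J., and Smith, A. (2013). Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. \emph{FOCS}.
\bibitem[Bhaskar et al.(2011)]{bhaskar2011} Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. (2011). Noiseless database privacy. \emph{ASIACRYPT}.
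\bibitem[Bloemendal et al.(2014)]{bloemendal2014} Bloemendal, A., Erd\H{o}s, L., Knowles, A., Yau, H.-T., and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.}, 19.
\bibitem[Borodin(2014)]{borodin2014} Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. \emph{Mosc. Math. J.}, 14.
\bibitem[Brown et al.(2026)]{brown2026} Brown, G., Linder, E., Majid, M., and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
\bibitem[Cai et al.(2024)]{cai2024} Cai, T. T., Xia, D., and Zha, M. (2024). Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820.
\bibitem[Chatterjee and Meckes(2008)]{chatterjee2008} Chatterjee, S. and Meckes, E. (2008). Multivariate normal approximation using exchangeable pairs. \emph{ALEA}, 4.
\bibitem[Cipolloni and Erd\H{o}s(2020)]{cipolloni2020} Cipolloni, G. and Erd\H{o}s, L. (2020). Fluctuations for differences of linear eigenvalue statistics for sample covariance matrices. \emph{Random Matrices Theory Appl.}, 9.
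\bibitem[Desfontaines et al.(2019)]{desfontaines2019} Desfontaines, D., Mohammadi, E., Krahmer, E., and Basin, D. (2019). Differential privacy with partial knowledge. Preprint.
\bibitem[Dong et al.(2022a)]{dong2022gdp} Dong, J., Roth, A., and Su, W. J. (2022a). Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84.
\bibitem[Dong et al.(2022b)]{dong2022cov} Dong, W., Liang, Y., and Yi, K. (2022b). Differentially private covariance revisited. arXiv:2205.14324.
\bibitem[Dumitriu and Paquette(2018)]{dumitriu2018} Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices Theory Appl.}, 7.
\bibitem[Dwork et al.(2006)]{dwork2006} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem[Dwork et al.(2015)]{dwork2015} Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. \emph{FOCS}.
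\bibitem[Huang and Landon(2019)]{huang2019} Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields}, 175.
\bibitem[Johnstone(2001)]{johnstone2001} Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.}, 29.
\bibitem[Ledoux et al.(2015)]{ledoux2015} Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25.
\bibitem[Montanari(2008)]{montanari2008} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19.
\bibitem[Muirhead(1982)]{muirhead1982} Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Sang et al.(2025)]{sang2025} Sang, S., Zeng, Y., Zhu, X., and Zheng, S. (2025). Testing for large-dimensional covariance matrix under differential privacy. arXiv:2506.02410.
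\bibitem[Sankararaman et al.(2009)]{sankararaman2009} Sankararaman, S., Obozinski, G., Jordan, M. I., and Halperin, E. (2009). Genomic privacy and limits of individual detection in a pool. \emph{Nature Genetics}, 41.
\bibitem[Yun and Dudeja(2025)]{yun2025} Yun, Y. and Dudeja, R. (2025). High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.
\end{thebibliography}

\appendix

\section{Proof of main results}\label{app:A}

\subsection{Proof of Theorem~\ref{thm:info}}

\textbf{Step 1.} Diagonalize the conditional expectation. Give the polynomials in the entries of $\X$ the inner product in which monomials are orthogonal and $\|\X^\alpha\|^2=\alpha!$. The homogeneous polynomials of degree $r$ have reproducing kernel $(\Tr\X\Y^\top)^r/r!$. Averaging this kernel over $\X\mapsto\mathbf U\X\mathbf V$ gives the reproducing kernel of the invariant polynomials of degree $r$. By Lemma~\ref{lem:zonal} and linear independence, the $C_\kappa(\W_n)$ with $\ell(\kappa)\le n\wedge d$ are therefore an orthogonal basis of the invariant polynomials, and
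\[
\|C_\kappa(\W_n)\|^2=4^{|\kappa|}\,|\kappa|!\,(n/2)_\kappa\,C_\kappa(\I_d).
\]
The same holds with $k$ in place of $n$.

The map $\mathsf H=\exp(-\frac12\sum_{i,a}\partial_{ia}^2)$ sends monomials to products of Hermite polynomials. It is an isometry onto a dense subspace of $L^2(\gamma^{\otimes n})$, and it commutes with orthogonal changes of variables. The functions of $\Lambda$ are exactly the invariant functions. Hence the $\mathsf HC_\kappa(\W_n)$ form an orthogonal basis of $L^2(\sigma(\Lambda))$.

Conditioning on $\cF_k$ removes each Hermite product that involves a later row, so
\[
\EE\{\mathsf HC_\kappa(\W_n)\mid\cF_k\}=\mathsf HC_\kappa(\W_k).
\]
Thus the operator $\EE(\,\cdot\mid\cF_k)$ on $L^2(\sigma(\Lambda))$ has nonzero squared singular values $(k/2)_\kappa/(n/2)_\kappa$, for $\ell(\kappa)\le k\wedge d$. Step 2 shows that their sum $Z$ is finite. The operator is then Hilbert--Schmidt, and its kernel $L$ is the required density. Under the joint law, Jensen's inequality gives $\EE\log L\le\log\EE L=\log Z$.

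\textbf{Step 2.} Bound the sum. Let $B\sim\mathrm{Beta}(k/2,m/2)$. For $\ell(\kappa)\le k$,
\[
\frac{(k/2)_\kappa}{(n/2)_\kappa}=\prod_a\prod_{l<\kappa_a}\frac{k-a+1+2l}{n-a+1+2l}
\le\prod_a\prod_{l<\kappa_a}\frac{k+2l}{n+2l}=\prod_a\EE B^{\kappa_a}.
\]
Summing over all partitions gives $Z\le\prod_{r\ge1}(1-\EE B^r)^{-1}$. By Jensen's inequality and $1-B^l\ge lB^{l-1}(1-B)$,
\[
\log Z\le-\EE\sum_{r\ge1}\log(1-B^r)=\EE\sum_{l\ge1}\frac{B^l}{l(1-B^l)}
\le\frac{\pi^2}6\,\EE\frac B{1-B}=\frac{\pi^2k}{6(m-2)}.
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:privacy}}

Let $\iota_j=\cI(\x_{j+1};\Lambda\mid\cF_j)$. By independence and exchangeability, $\iota_j=\cI(\x_n;\x_1,\dots,\x_j,\Lambda)$, which is nondecreasing in $j$. Put $l=\lfloor(m-2)/2\rfloor$. The chain rule and Theorem~\ref{thm:info} give
\begin{equation}\label{eq:iota}
\iota_k\le\frac{\cI(\x_1,\dots,\x_{k+l};\Lambda)}l\le\frac{\pi^2n}{6l(m-2-l)}\le\frac{2\pi^2n}{3(m-3)^2}.
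\end{equation}

Let $Q$ be the law of $\Lambda$ given $\cF_k$. Since $\iota_k<\infty$, the conditional law of $(\x_{k+1},\Lambda)$ has a density $f_\lambda(\x)$ with respect to $\gamma\otimes Q$. As a function of $\x$, it is the posterior density of the target. Writing $\x$ and $\tilde\x$ for the two candidates, we have
\begin{equation}\label{eq:bayes}
\delta_{n,m}(\varepsilon)=\int\{f_\lambda(\x)-e^\varepsilon f_\lambda(\tilde\x)\}_+\,Q(\mathrm d\lambda).
\end{equation}
Let $H^2=\int\{f_\lambda(\x)^{1/2}-f_\lambda(\tilde\x)^{1/2}\}^2Q(\mathrm d\lambda)$. The candidates are independent with law $\gamma$, and relative entropy dominates squared Hellinger distance. Therefore
\[
\EE H^2\le2\,\EE\int\{f_\lambda(\x)^{1/2}-1\}^2Q(\mathrm d\lambda)\le2\iota_k.
\]
Finally, $\delta_{n,m}(0)\le H$. The inequality $1-e^\varepsilon u^2\le(1-u)^2/(1-e^{-\varepsilon})$ gives $\delta_{n,m}(\varepsilon)\le H^2/(1-e^{-\varepsilon})$. Both claims follow from \eqref{eq:iota}, since $4\pi^2/3<14$.

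\subsection{Proof of Theorem~\ref{thm:posterior}}

The proof has five parts. Part A shows that $\D_k$ is a spectral function of $\W_k$. Part B shows that this function varies slowly and has little mass near the edges. Part C computes its local averages, Part D deduces its norm, and Part E concludes. The notation $\prec$ is explained in Definition~\ref{def:prec}. Recall that $m^2\asymp n\asymp d$.

\medskip\noindent\textbf{Part A. Basic properties.}
The sequence $(\D_j)$ is a martingale for $(\cG_j)$. Hence $v_j=\EE\|\D_j\|_F^2$ is nondecreasing, and $\EE\|\D_j-\D_i\|_F^2=v_j-v_i$ for $i\le j$.

The law of $(\x_n,\Lambda)$ given $\cF_j$ depends only on $\W_j$, so $\D_j$ is a function of $(\W_j,\Lambda)$. Apply to $\x_{j+1},\dots,\x_n$ an orthogonal matrix that commutes with $\W_j$. This changes neither their law nor $\Lambda$. Averaging over such matrices shows that \emph{$\D_j$ is scalar on each eigenspace of $\W_j$}.

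Let $\T$ be an $\cF_j$-measurable matrix. Then $\Tr(\T\D_j)$ is the conditional expectation given $\cG_j$ of $(n-j)^{-1}\sum_{i>j}(\x_i^\top\T\x_i-\Tr\T)$. By Jensen's inequality and Lemma~\ref{lem:quad},
\begin{equation}\label{eq:one}
\EE\{|\Tr(\T\D_j)|^p\mid\cF_j\}\le C_p\,(n-j)^{-p/2}\,\|\T\|_F^p,\qquad p\ge2.
\end{equation}
Taking for $\T$ the projections on the eigenvectors of $\W_j$, we obtain
\begin{equation}\label{eq:op}
\|\D_j\|\prec(n-j)^{-1/2},\qquad \EE\Tr\D_j^4\le Cd/(n-j)^2.
\end{equation}
This proves the first claim of the theorem.

Among laws with given second moments, the centered Gaussian has the smallest relative entropy with respect to $\gamma$. Thus $\iota_j\ge\frac12\EE\Tr\{\D_j-\log(\I_d+\D_j)\}$. For $\psi>-1$ we have $\psi^2\le4\{\psi-\log(1+\psi)\}+\psi^4$. So \eqref{eq:iota} and \eqref{eq:op} give
\begin{equation}\label{eq:apriori}
v_j\le Cn/(n-j)^2,\qquad n-j\ge4.
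\end{equation}

We also use the decreasing filtration $\cH_j=\sigma(\W_j,\x_{j+1},\dots,\x_n)$. The matrix $\D_j$ is $\cH_i$-measurable for every $i\le j$. Let $(w_a,\mathbf e_a)$ be the eigenpairs of $\W_j$ with $w_a>0$. The law of the first $j$ rows of $\X$ is invariant under left multiplication by an orthogonal matrix. Hence, given $\cH_j$,
\begin{equation}\label{eq:back}
\x_j\ \overset{D}{=}\ \sum_a\sqrt{w_a}\,u_a\mathbf e_a,\qquad \mathbf u\ \text{uniform on the unit sphere of }\RR^j.
\end{equation}

In Parts B--D we assume in addition that
\begin{equation}\label{eq:good}
v_k-v_{k-1}=O(1/m).
\end{equation}
Part E removes this assumption.

\medskip\noindent\textbf{Part B. Smoothness and the edges.}
From now on, $w_a$ are the nonzero eigenvalues of $\W_k$, and $\psi_a$ are the corresponding eigenvalues of $\D_k$. Let $\Omega$ be the event in Lemma~\ref{lem:rigid} with $j=k$ and $\epsilon=1/20$. By \eqref{eq:op}, $\EE(\mathbf 1_{\Omega^c}\|\D_k\|_F^2)\to0$.

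\textbf{Step 1.} Bound a Dirichlet form. With $\eta_0=n^{1/4}$, we claim that
\begin{equation}\label{eq:dirichlet}
\EE(\mathbf 1_\Omega\cE)\le\frac Cm,\qquad\text{where}\quad
\cE=\sum_{a,a'}\frac{(\psi_a-\psi_{a'})^2}{(w_a-w_{a'})^2+4\eta_0^2}.
\end{equation}
For $z=E+\ii\eta$ and real $w,w'$, the convolution rule for Cauchy densities reads
\begin{equation}\label{eq:cauchy}
\int_\RR\frac{\mathrm dE}{|w-z|^2|w'-z|^2}=\frac{2\pi}{\eta\{(w-w')^2+4\eta^2\}}.
\end{equation}
Take $\eta=\eta_0$. Expanding in an eigenbasis of $\W_{k-1}$ and using \eqref{eq:cauchy}, we get for every matrix $\T$
\begin{equation}\label{eq:comm}
\|\T\|_F^2\ge\frac{\eta_0}{2\pi}\int_\RR\|[\T,\bG_{k-1}(z)]\|_F^2\dd E,
\end{equation}
where $[\cdot,\cdot]$ is the commutator. For $\T=\D_k-\D_{k-1}$, Part A shows that this commutator equals $[\D_k,\bG_{k-1}-\bG_k]$. The Sherman--Morrison formula gives
\[
\bG_{k-1}-\bG_k=R^{-1}\bG_k\x_k\x_k^\top\bG_k,\qquad R=1-\x_k^\top\bG_k\x_k.
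\]
In the representation \eqref{eq:back}, it follows that
\[
\|[\T,\bG_{k-1}(z)]\|_F^2=\sum_{a,a'}\frac{(\psi_a-\psi_{a'})^2\,w_aw_{a'}}{|w_a-z|^2|w_{a'}-z|^2}\cdot\frac{u_a^2u_{a'}^2}{|R|^2}.
\]

On $\Omega$, we have $\EE(|R|^2\mid\cH_k)\le C$ for all $E\in\RR$. Indeed, $1-R$ has conditional mean $k^{-1}\sum_aw_a/(w_a-z)$. By \eqref{eq:lin}, this is within $Cn^{1/20}/\eta_0$ of $k^{-1}\int w(w-z)^{-1}\dd\bar N_k(w)$. The latter has modulus at most $\sqrt{d/k}$, because $w\dd\bar N_k(w)$ is a semicircle measure of radius $2\sqrt{dk}$ and mass $dk$. The conditional variance of $R$ is at most $C\sum_a|w_a-z|^{-2}\le C/\eta_0$.

For $a\ne a'$, the Cauchy--Schwarz inequality now gives, on $\Omega$,
\[
\EE\Big(\frac{u_a^2u_{a'}^2}{|R|^2}\,\Big|\,\cH_k\Big)\ge\frac{(\EE|u_au_{a'}|)^2}C=\frac4{C\pi^2k^2}.
\]
Also $w_a\asymp k$ on $\Omega$. Hence \eqref{eq:cauchy} and \eqref{eq:comm} yield $\EE(\mathbf 1_\Omega\cE)\le C(v_k-v_{k-1})$, which proves \eqref{eq:dirichlet}.

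\textbf{Step 2.} Discard the edges. Put $w(\theta)=d+k+2\sqrt{dk}\cos\theta$ and fix a small $\theta_0>0$. Call $w_a$ \emph{inner} if it lies in $[w(\pi-\theta_0),w(\theta_0)]$. We claim that, with $C$ independent of $\theta_0$,
\begin{equation}\label{eq:edge}
\limsup_{n\to\infty}\EE\Big(\|\D_k\|_F^2-\sum_{\rm inner}\psi_a^2\Big)\le C\sqrt{\theta_0}.
\end{equation}
The kernel of $\W_k$ contributes $O(1/m)$, by \eqref{eq:one} applied to its normalized projection. Let $\theta_1=n^{-1/5}$. On $\Omega$, only $O(n^{2/5})$ nonzero eigenvalues lie outside $[w(\pi-\theta_1),w(\theta_1)]$. By \eqref{eq:one}, they contribute $O(n^{2/5}/m)=o(1)$.

Split $[\theta_1,\theta_0]$ and $[\pi-\theta_0,\pi-\theta_1]$ into intervals $\Theta$ of length between $l$ and $2l$, where $l=\sqrt{\theta_0}\,m/n$. The $\bar N_k$-mass of $w(\Theta)$ is
\[
\int_\Theta\frac{w'(\theta)^2}{2\pi w(\theta)}\dd\theta .
\]
This is at least of order $n\theta_1^2l\asymp n^{1/10}$. So on $\Omega$, for large $n$, the number $M_\Theta$ of eigenvalues in $w(\Theta)$ is at least half of this mass. The length $|w(\Theta)|$ is at least of order $n\theta_1l\asymp n^{3/10}\gg\eta_0$. By Cauchy--Schwarz, $|w(\Theta)|^2\le2l\int_\Theta w'^2\le CnlM_\Theta$.

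Let $\bar\psi_\Theta$ be the average of the $\psi_a$ in this block, and let $\cE_\Theta$ be the part of $\cE$ with both indices in the block. With sums over the block,
\[
\sum_a\psi_a^2=M_\Theta\bar\psi_\Theta^2+\frac1{2M_\Theta}\sum_{a,a'}(\psi_a-\psi_{a'})^2\le M_\Theta\bar\psi_\Theta^2+Cnl\,\cE_\Theta.
\]
The first term has expectation at most $C/m$ by \eqref{eq:one}, and there are at most $2\theta_0/l$ blocks. By \eqref{eq:dirichlet}, the total is at most $C\theta_0/(lm)+Cnl/m\le C\sqrt{\theta_0}$. This proves \eqref{eq:edge}.

\medskip\noindent\textbf{Part C. Local averages in the bulk.}
We study
\[
h(z)=\Tr\{\D_k\bG_k(z)\}.
\]
Let $t$ range over a compact interval $J\subset(\lambda_-,\lambda_+)$. Put $b=b_{y_n}(t)$, $\beta=-\im b$ and $\rho=yf_y(t)$. In limiting formulas, $\beta$ takes its value at $y$. Call $z$ \emph{admissible} if $|z-nt|\le Cm$ and $\im z\ge m/C$, for an arbitrary fixed $C$. For such $z$ and $k\le j\le n$,
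\begin{equation}\label{eq:local}
\Tr\bG_j=b^{-1}-1+O_\prec(m^{-1}),\quad
\Tr\bG_j^r\prec m^{-r}\ \ (r\ge2),\quad
\Tr|\bG_j|^r\prec m^{1-r}\ \ (r\ge1).
\end{equation}
The first and third estimates follow from \eqref{eq:lin}, since $d/j=y_n+O(1/m)$ and $z/j=t+O(1/m)$. The second follows from the first by Cauchy's formula.

Below we expand the reciprocals of the two factors in the identity
\[
(1+\x_j^\top\bG_{j-1}\x_j)(1-\x_j^\top\bG_j\x_j)=1.
\]
Both reciprocals are bounded by $1+\|\x_j\|^2$. The exceptional events on which the expansions fail therefore do not affect our moment estimates.

\textbf{Step 1.} Add records. Suppose that $z$ and $z-2\ii\beta m$ are admissible. Put $z_j=z+(j-k)b$ and
\[
Y(z)=\sum_{j=k}^{n-1}\big\{\x_{j+1}^\top\bG_j(z_j)^2\x_{j+1}-\Tr\bG_j(z_j)^2\big\}.
\]
We claim that
\begin{equation}\label{eq:forward}
\Tr\bG_n(z_n)-\Tr\bG_k(z)=-bY(z)+O_\prec(m^{-3/2}).
\end{equation}
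Write $\bG=\bG_j(z_{j+1})$, $\x=\x_{j+1}$ and $q_r=\x^\top\bG^r\x-\Tr\bG^r$. By Lemma~\ref{lem:quad} and \eqref{eq:local}, $q_r\prec m^{1/2-r}$ and $(1+\x^\top\bG\x)^{-1}=b-b^2q_1+O_\prec(m^{-1})$. Hence
\begin{align*}
\Tr\bG_{j+1}(z_{j+1})-\Tr\bG&=-\frac{\x^\top\bG^2\x}{1+\x^\top\bG\x}=-b\Tr\bG^2-bq_2+b^2q_1q_2+O_\prec(m^{-5/2}),\\
\Tr\bG-\Tr\bG_j(z_j)&=b\Tr\bG^2+O_\prec(m^{-3}).
\end{align*}
We have $q_1q_2\prec m^{-2}$ and $\EE(q_1q_2\mid\cF_j)=2\Tr\bG^3\prec m^{-3}$. So these products sum over $j$ to $O_\prec(m^{-3/2})$. Replacing $z_{j+1}$ by $z_j$ in $q_2$ costs $O_\prec(m^{-5/2})$. Adding the two lines and summing over $j$ proves \eqref{eq:forward}.

\textbf{Step 2.} Remove records. We claim that, for $k\le j<n$,
\begin{equation}\label{eq:backward}
\Tr\{\D_j\bG_j(z_j)^2\}=\Tr\{\D_j\bG_k(z-2\ii\beta(j-k))^2\}+O_\prec\{m^{-2}(n-j)^{-1/2}\}.
\end{equation}
Put $\T=\sqrt{n-j}\,\D_j$, so that $\|\T\|\prec1$. Let $\zeta$ lie on a circle around $z_j$ whose radius is a small multiple of $m$. The points $\zeta_i=\zeta-(j-i)\bar b$, $k\le i\le j$, are admissible.

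For $k<i\le j$, write $\bG=\bG_i(\zeta_{i-1})$ and $\x=\x_i$. Both $\T$ and $\bG$ are $\cH_i$-measurable. By \eqref{eq:back}, Lemma~\ref{lem:quad}, \eqref{eq:local} and \eqref{eq:b},
\begin{align*}
\x^\top\bG\T\bG\x&=i^{-1}\Tr\{\T(\bG+\zeta_{i-1}\bG^2)\}+q=t\Tr(\T\bG^2)+q+O_\prec(m^{-2}),\\
1-\x^\top\bG\x&=1-i^{-1}(d+\zeta_{i-1}\Tr\bG)-q'=b-q'+O_\prec(m^{-1}).
\end{align*}
Here $q\prec m^{-3/2}$ and $q'\prec m^{-1/2}$ are centered given $\cH_i$, and $\Tr(\T\bG^2)\prec m^{-1}$. The ratio of the two left sides is $\Tr[\T\{\bG_{i-1}(\zeta_{i-1})-\bG\}]$. On the other hand,
\[
\Tr[\T\{\bG_i(\zeta_i)-\bG\}]=\bar b\Tr(\T\bG^2)+O_\prec(m^{-2}).
\]
Since $t/b=\bar b$, the leading terms cancel on subtraction:
\[
\Tr[\T\{\bG_{i-1}(\zeta_{i-1})-\bG_i(\zeta_i)\}]=\frac qb+\frac{t\,q'\Tr(\T\bG^2)}{b^2}+O_\prec(m^{-2}).
\]
The first two terms are reverse martingale differences of size $O_\prec(m^{-3/2})$. Summing over $i$ gives $\Tr[\T\{\bG_k(\zeta_k)-\bG_j(\zeta)\}]\prec m^{-1}$. Cauchy's formula for the derivative at $\zeta=z_j$ proves \eqref{eq:backward}, because $b-\bar b=-2\ii\beta$.

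\textbf{Step 3.} Derive a recursion for $h$. The left side of \eqref{eq:forward} is $\cG_k$-measurable. Therefore $Y(z)=\EE\{Y(z)\mid\cG_k\}+O_\prec(m^{-3/2})$. Given $\cG_j$, the $j$th summand of $Y(z)$ has mean $\Tr\{\D_j\bG_j(z_j)^2\}$. By \eqref{eq:backward} and the martingale property,
\[
Y(z)=\sum_{l=0}^{m-1}h'(z-2\ii\beta l)+O_\prec(m^{-3/2}).
\]
Since $h''\prec m^{-5/2}$ by \eqref{eq:op} and \eqref{eq:local}, the sum can be replaced by an integral. This gives
\[
2\ii\beta\,Y(z)=h(z)-h(z-2\ii\beta m)+O_\prec(m^{-3/2}).
\]
Fix $\tau>0$ and let $z^{(p)}=nt+\ii m(\tau+2\beta p)$. Iterating, we find for each fixed $L$
\begin{equation}\label{eq:images}
mh(z^{(0)})=-2\ii\beta\sum_{p=1}^LmY(z^{(p)})+mh(z^{(L)})+O_\prec(m^{-1/2}).
\end{equation}
By \eqref{eq:one} and \eqref{eq:lin}, there is a constant $C$ independent of $L\ge0$ such that
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\ \sup_{t\in J}\ (\tau+2\beta L)^4\,\EE|mh(z^{(L)})|^8\le C.
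\end{equation}

\textbf{Step 4.} Apply the martingale CLT. Each $mY(z^{(p)})$ is a sum of $m$ martingale differences for $(\cF_j)$ of size $O_\prec(m^{-1/2})$, so Lyapunov's condition holds. The conditional second moments of these differences and their conjugates have the form $2m^2\Tr\{\bG_j(\zeta)^2\bG_j(\zeta')^2\}$. For $\zeta=nt+m\alpha$ and $\zeta'=nt+m\alpha'$, \eqref{eq:lin} gives, uniformly in $j$,
\[
m^3\Tr\{\bG_j(\zeta)^2\bG_j(\zeta')^2\}=\rho\int_\RR\frac{\mathrm dv}{(v-\alpha)^2(v-\alpha')^2}+o(1)+O_\prec(m^{-1}).
\]
The integral vanishes if $\alpha$ and $\alpha'$ lie in the same half-plane. It equals $4\pi/(s+s')^3$ if they have the same real part and imaginary parts $s>0$ and $-s'<0$. If $\zeta$ and $\zeta'$ belong to two different values of $t$, the left side tends to zero in $L^1$.

At time $j=k+um$, the path started from $z^{(p)}$ has imaginary part $m(\tau+2\beta p-\beta u)$, and its real part does not depend on $p$. Hence $\{mY(z^{(p)})\}_{p\le L}$ converges to a circular complex Gaussian vector $(Y_p)$ with
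\[
\EE\,Y_p\bar Y_{p'}=\pi\rho\int_0^1\frac{\mathrm du}{\{\tau+\beta(p+p'-u)\}^3}.
\]
The convergence holds jointly at two different values of $t$, with independent limits.

By \eqref{eq:tail}, we may let $L\to\infty$ after $n\to\infty$ in \eqref{eq:images}. Thus $mh(nt+\ii\tau m)$ converges to a circular Gaussian variable of variance
\[
4\beta^2\sum_{p,p'\ge1}\EE\,Y_p\bar Y_{p'}=2\pi\rho\sum_{p\ge1}\frac\beta{(\tau+\beta p)^2},
\]
again with independent limits at different $t$. Its imaginary part has half this variance. The bound \eqref{eq:tail} with $L=0$ gives convergence of joint moments up to order four. Dominated convergence, applied to the mean and the second moment of the following integral, then yields
\begin{equation}\label{eq:lln}
\int_J\frac{\{m\im h(nt+\ii\tau m)\}^2}{\pi\rho}\dd t\ \longrightarrow\ \int_J\sum_{p\ge1}\frac\beta{(\tau+\beta p)^2}\dd t\qquad\text{in }L^2.
\end{equation}

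\medskip\noindent\textbf{Part D. The Frobenius norm.}
Take $J=\{1+y+2\sqrt y\cos\theta:\theta_0/2\le\theta\le\pi-\theta_0/2\}$. In this variable $\beta=\sqrt y\sin\theta$, so $\int_J\beta^{-1}\dd t=2(\pi-\theta_0)$. Put
\[
\eta=\tau m,\qquad p_a(E)=\frac\eta{(w_a-E)^2+\eta^2},\qquad \omega_a=\frac1\pi\int_{nJ}p_a(E)\dd E.
\]
Then $0\le\omega_a\le1$, and $\omega_a\to1$ uniformly over inner eigenvalues. By \eqref{eq:apriori} and \eqref{eq:edge}, the $L^1$ distance between $\|\D_k\|_F^2$ and $\mathbf 1_\Omega\sum_a\omega_a\psi_a^2$ is at most $C\sqrt{\theta_0}+o(1)$. Moreover,
\[
\sum_a\omega_a\psi_a^2=\frac1\pi\int_{nJ}\frac{(\sum_ap_a\psi_a)^2}{\sum_ap_a}\dd E
+\frac1\pi\int_{nJ}\frac{\sum_{a,a'}p_ap_{a'}(\psi_a-\psi_{a'})^2}{2\sum_ap_a}\dd E.
\]
On $\Omega$, we have $\sum_ap_a(nt)=\pi\rho+o(1)$ uniformly on $J$. By \eqref{eq:cauchy}, the second term is then at most $C_J\eta\,\cE$. Its expectation on $\Omega$ is at most $C_J\tau$, by \eqref{eq:dirichlet}.

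In the first term, $\sum_ap_a\psi_a$ differs from $\im h(E+\ii\eta)$ only through the kernel of $\W_k$. The difference is at most $\sqrt d\,\|\D_k\|_F\,\eta/E^2$, which is $o(1/m)$ in $L^2$. So by \eqref{eq:lln}, the first term times $\mathbf 1_\Omega$ converges in $L^1$ to
\[
\frac1{\pi c^2}\int_J\sum_{p\ge1}\frac\beta{(\tau+\beta p)^2}\dd t.
\]
As $\tau\downarrow0$, this increases to $(\pi c^2)^{-1}\cdot(\pi^2/6)\cdot2(\pi-\theta_0)$. Letting $n\to\infty$, then $\tau\to0$, and then $\theta_0\to0$ proves \eqref{eq:norm} under \eqref{eq:good}.

\medskip\noindent\textbf{Part E. Conclusion.}
Now drop \eqref{eq:good}, and fix $0<\epsilon<1/2$. By \eqref{eq:apriori}, the nondecreasing sequence $v_j$ is bounded for $|j-k|\le\epsilon m$. Hence there are integers $k_-\in[k-\epsilon m,k]$ and $k_+\in[k+1,k+\epsilon m]$ with
\[
v_{k_\pm}-v_{k_\pm-1}\le C/(\epsilon m).
\]
Every subsequence has a further subsequence along which $(n-k_\pm)/\sqrt n\to c_\pm$, with $|c_\pm-c|\le\epsilon c$. Along it, Part D gives $\|\D_{k_\pm}\|_F^2\to\pi^2/(3c_\pm^2)$ in $L^1$. Both $\EE\|\D_{k_+}-\D_k\|_F^2$ and $v_{k+1}-v_k$ are at most $v_{k_+}-v_{k_-}\le C\epsilon+o(1)$. Since $\epsilon$ is arbitrary, \eqref{eq:norm} holds and $v_{k+1}-v_k\to0$.

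Finally, condition on $\cG_k$ and consider the matrix with columns $\x_{k+1},\x_{k+2},\x_{k+3}$. Right multiplication by an orthogonal matrix leaves $\W_n$ unchanged, so it preserves the conditional law. Lemma~\ref{lem:stein} therefore applies, with
\[
\mathbf C=\I_d+\D_k,\qquad \EE(\x_{k+2}\x_{k+2}^\top\mid\cG_k,\x_{k+1})=\I_d+\D_{k+1}.
\]
The quantities $A$ and $S$ in that lemma satisfy $\EE A=\iota_k+\iota_{k+1}+\iota_{k+2}=O(1)$, by \eqref{eq:iota}, and $\EE S\le(v_{k+1}-v_k)^{1/2}\to0$. Take expectations in the lemma, and let $n\to\infty$, then $s\to0$, and then $M\to\infty$. This proves \eqref{eq:tv}.

\subsection{Proof of Theorem~\ref{thm:limit}}

\textbf{Step 1.} Suppose that $0<c<\infty$. Let $\phi_\lambda$ be the density of $\cN(\mathbf 0,\I_d+\D_k)$ with respect to $\gamma$ when $\Lambda=\lambda$. By \eqref{eq:tv}, replacing $f_\lambda$ by $\phi_\lambda$ in \eqref{eq:bayes} changes $\delta_{n,m}(\varepsilon)$ by $o(1)$ in $L^1$.

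Given $\cF_k$, draw $\lambda,\lambda'$ from $Q$ and $\x,\tilde\x$ from $\gamma$, all independently. Let $\D$ and $\D'$ be the values of $\D_k$ at $\lambda$ and $\lambda'$. Both are diagonal in an eigenbasis of $\W_k$. In probability, their spectral norms tend to zero and their squared Frobenius norms tend to $\mu^2$. By \eqref{eq:one}, $\EE\{\Tr(\D\D')\}^2\le Cv_k/m\to0$. Taylor expansion gives
\[
\log\phi_\lambda(\x)=\tfrac12(\x^\top\D\x-\Tr\D)-\tfrac14\|\D\|_F^2+o_p(1).
\]
Apply Lyapunov's CLT given $\cF_k,\lambda,\lambda'$. It shows that
\[
\log\phi_\lambda(\x),\quad\log\phi_\lambda(\tilde\x),\quad\log\phi_{\lambda'}(\x),\quad\log\phi_{\lambda'}(\tilde\x)
\]
converge jointly to four independent $\cN(-\mu^2/4,\mu^2/2)$ variables. Let $U$ and $\tilde U$ be the first two.

For $R>0$, put $\Psi_R(u,v)=(u-e^\varepsilon v)_+\wedge R$. The first and second moments of
\[
\int\Psi_R\{\phi_\lambda(\x),\phi_\lambda(\tilde\x)\}\,Q(\mathrm d\lambda)
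\]
converge to $\EE\Psi_R(e^U,e^{\tilde U})$ and to its square. So this integral converges in probability. The $L^1$ error caused by the truncation is at most $1-\EE\{\phi_\lambda(\x)\wedge R\}$, which tends to $1-\EE(e^U\wedge R)$. This vanishes as $R\to\infty$, since $\EE e^U=1$. Therefore
\[
\delta_{n,m}(\varepsilon)\to\EE(e^U-e^{\varepsilon+\tilde U})_+\quad\text{in probability}.
\]
After tilting by $e^U$, the difference $U-\tilde U$ has law $\cN(\mu^2/2,\mu^2)$. After tilting by $e^{\tilde U}$, it has law $\cN(-\mu^2/2,\mu^2)$. Evaluating the event $\{U-\tilde U>\varepsilon\}$ under these two laws gives \eqref{eq:gdp}.

\textbf{Step 2.} The case $c=\infty$ follows from Theorem~\ref{thm:privacy}. For $c=0$, note that hiding one more record averages the pair $(P,\tilde P)$ over that record. The profile is convex in this pair, so $\EE\,\delta_{n,m}(\varepsilon)$ is nonincreasing in $m$. By Step 1, its lower limit is at least $\delta^{\rm G}_\mu(\varepsilon)$ for every finite $\mu$. Letting $\mu\to\infty$ and using $\delta_{n,m}(\varepsilon)\le1$ completes the proof.

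\section{Technical lemmas}\label{app:B}

\begin{definition}[Domination in moments]\label{def:prec}
For deterministic $a_n>0$, we write $\xi\prec a_n$ or $\xi=O_\prec(a_n)$ if $(\EE|\xi|^p)^{1/p}\le C_{p,\epsilon}\,n^\epsilon a_n$ for all $p\ge1$ and $\epsilon>0$, uniformly in the deterministic parameters on which $\xi$ depends.
\end{definition}

These bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many terms. By Burkholder's inequality, a sum of at most $m$ martingale differences of size $O_\prec(a_n)$ is $O_\prec(\sqrt m\,a_n)$.

\begin{lemma}[Eigenvalue rigidity; counting form of Theorem 2.10 in \citet{bloemendal2014}]\label{lem:rigid}
Suppose that Assumptions~\ref{as:1}--\ref{as:2} hold and $n-j=O(\sqrt n)$. Let $N_j(E)$ be the number of eigenvalues of $\W_j$ that are at most $E$, and let $\bar N_j(E)=dF_{d/j}(E/j)$. For all $\epsilon,D>0$ and large $n$, the following holds with probability at least $1-n^{-D}$: the nonzero eigenvalues of $\W_j$ lie in $[n\lambda_-/2,2n\lambda_+]$, and $\sup_E|N_j(E)-\bar N_j(E)|\le n^\epsilon$.
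\end{lemma}

On this event, integration by parts gives, for every smooth $g$,
\begin{equation}\label{eq:lin}
\Big|\Tr g(\W_j)-\int g\dd\bar N_j\Big|\le n^\epsilon\int_0^{2n\lambda_+}|g'(w)|\dd w.
\end{equation}
Since $y\ne1$, the density of $\bar N_j$ on $(0,\infty)$ is bounded uniformly in $n$.

\begin{lemma}[Quadratic forms]\label{lem:quad}
Let $\mathbf g$ be standard Gaussian in $\RR^j$, let $\mathbf u=\mathbf g/\|\mathbf g\|$, and let $\T$ be a fixed complex matrix. For $p\ge2$,
\[
\|\mathbf g^\top\T\mathbf g-\Tr\T\|_{L^p}\le C_p\|\T\|_F,\qquad
\|\mathbf u^\top\T\mathbf u-j^{-1}\Tr\T\|_{L^p}\le C_p\|\T\|_F/j.
\]
\end{lemma}

\begin{proof}
The first bound is the standard moment inequality for the second Gaussian chaos. For the second, apply it to the traceless part of $\T$ and use the independence of $\mathbf u$ and $\|\mathbf g\|$.
\end{proof}

\begin{lemma}[Dimension-free Gaussian approximation]\label{lem:stein}
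Let $\Xi=(\xi_1,\xi_2,\xi_3)$ be a random $d\times3$ matrix. Suppose that its law is invariant under right multiplication by orthogonal matrices and has relative entropy $A<\infty$ with respect to $\gamma^{\otimes3}$. Put
\[
\mathbf C=\EE\,\xi_1\xi_1^\top,\qquad S=\EE\|\EE(\xi_2\xi_2^\top\mid\xi_1)-\mathbf C\|_F.
\]
Then, for all $M>1$ and $s>0$,
\[
2\,\mathrm{TV}\{\mathrm{Law}(\xi_1),\cN(\mathbf 0,\mathbf C)\}\le\frac{4(A+1)}{\log M}+2\sqrt{Ms}+\frac Ss.
\]
\end{lemma}

\begin{proof}
Finite relative entropy implies finite second moments. Let $\mathsf P_s$ be the Ornstein--Uhlenbeck semigroup. Densities and function norms below refer to standard Gaussian measure.

We first show that smoothing changes the law of $\xi_1$ only slightly. Let $F$ and $f$ be the densities of $\Xi$ and $\xi_1$. Put $\bar F=F\wedge M$, and let $\bar f$ be its first marginal. Then
\[
\|f-\bar f\|_1\le\frac{A+1}{\log M},\qquad\|\bar F\|_2^2\le M.
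\]
Let $\bar F_p$ and $\bar f_p$ be the Hermite components of degree $p$. By invariance, $\|\bar f_p\|_2^2$ is the inner product of $\bar F_p$ with the function $\Xi\mapsto\bar f_p(\Xi\mathbf u)$, for every unit vector $\mathbf u\in\RR^3$. The average of these functions over uniform $\mathbf u$ has squared norm
\[
\|\bar f_p\|_2^2\;\EE(\mathbf u^\top\mathbf u')^p\le\|\bar f_p\|_2^2/(p+1),
\]
where $\mathbf u'$ is an independent copy of $\mathbf u$. By Cauchy--Schwarz, $(p+1)\|\bar f_p\|_2^2\le\|\bar F_p\|_2^2$. Since $(1-e^{-ps})^2\le ps$, we obtain $\|\bar f-\mathsf P_s\bar f\|_2^2\le Ms$. Hence
\begin{equation}\label{eq:smooth}
\|f-\mathsf P_sf\|_1\le\frac{2(A+1)}{\log M}+\sqrt{Ms}.
\end{equation}
The same bound holds for the density of $\mathbf z\sim\cN(\mathbf 0,\mathbf C)$. Indeed, three independent copies of $\mathbf z$ form an invariant Gaussian matrix with the same second moments as $\Xi$, and so with relative entropy at most $A$.

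We next compare the smoothed laws. Let $\mathbf v$ be a smooth bounded vector field with bounded derivative. By invariance,
\[
\EE\{(\xi_2\cos\theta-\xi_1\sin\theta)^\top\mathbf v(\xi_1\cos\theta+\xi_2\sin\theta)\}
\]
does not depend on $\theta$. Differentiating at $\theta=0$ gives the Stein identity
\[
\EE\{\xi_1^\top\mathbf v(\xi_1)\}=\EE\Tr\{\EE(\xi_2\xi_2^\top\mid\xi_1)\,\nabla\mathbf v(\xi_1)\}.
\]
Let $|\varphi|\le1$. With $\mathbf g\sim\gamma$, the Hessian of $\mathsf P_s\varphi$ at $\x$ is
\[
(e^{2s}-1)^{-1}\,\EE\big\{\varphi(e^{-s}\x+\sqrt{1-e^{-2s}}\,\mathbf g)\,(\mathbf g\mathbf g^\top-\I_d)\big\}.
\]
By Bessel's inequality, its Frobenius norm is at most $\sqrt2/(e^{2s}-1)\le1/s$. Take $\mathbf z$ independent of $\Xi$. The Stein identity and Gaussian integration by parts give, for $0<u<1$,
\[
\Big|\frac{\mathrm d}{\mathrm du}\,\EE\,\mathsf P_s\varphi(\sqrt u\,\xi_1+\sqrt{1-u}\,\mathbf z)\Big|\le\frac S{2s}.
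\]
Integrate over $u$, apply \eqref{eq:smooth} to both laws, and take the supremum over $\varphi$.
\end{proof}

\end{document}
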